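\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\hat}[1]{\widehat{#1}}

\title{Risk bounds for neural networks from one Gaussian simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
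Vapnik, Levin and Le Cun proposed measuring the capacity of a classifier by
training it on simulated data with flipped labels. To turn such a measurement
into a risk bound, one must know that real data cannot be overfitted more than
the simulated data were. We prove this for neural networks with a fully
connected first layer on high-dimensional inputs, for any depth and any of the
usual activations. Gaussian inputs, together with a few alternative bias
vectors for the first layer, are nearly the worst case among all data observed
with Gaussian noise, including arbitrarily dependent data. The leading term of
the error is optimal, constant included. One simulation therefore gives a
finite-sample risk bound for all such data. It does so without estimating the
VC dimension, which it can miss by an unbounded factor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A learner sees $(x_1,y_1),\ldots,(x_n,y_n)$ in $\R^d\times\{\pm1\}$ and picks a
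classifier $f$ from a class $\F$. We want to control the gap between its
\emph{empirical risk} and its \emph{risk},
\begin{equation*}
\hat R_n(f)=\frac1n\sum_{i=1}^n \mathbf 1\{y_i\neq f(x_i)\},\qquad
R_n(f)=\frac1n\sum_{i=1}^n\mu_i\big(y\neq f(x)\big),
\end{equation*}
where $\mu_i$ is the conditional law of the $i$th observation given the earlier
ones. For independent draws from one distribution, $R_n(f)$ is the usual
probability of error. The classical bounds on this gap require the VC dimension
$h^*$ of $\F$. For neural networks its order is essentially known when the
activation is piecewise linear~\citep{BHLM}, but for smooth activations the
available upper bounds are much cruder~\citep{KM}.

Vapnik, Levin and Le Cun~\citep{VLL} suggested replacing calculation by
experiment. One simulates a sample, flips half of its labels, trains the
classifier, and records the difference between the error rates on the two
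halves. McDonald, Shalizi and Schervish~\citep{MSS} derived risk bounds from the
resulting estimate of $h^*$. Their argument takes as given that the expected
outcome of the experiment is a known function of $n/h^*$. This is what carries
information from the simulated data to the real data, and it is false in
general (Proposition~\ref{prop:sharp}(c) below). The underlying question is
therefore still open: is there one distribution to simulate from, on which the
classifier overfits at least as much as it will on the real data? We answer
this question for neural networks and noisy data.

We regard a network as a linear map $\R^d\to\R^K$ followed by a function $\phi$
which contains everything else. We ask very little of $\phi$. Let $\gamma$ be
the standard Gaussian measure on $\R^K$.

\begin{definition}
\label{def:tame}
Let $\G$ be a class of functions $\phi:\R^K\to\{\pm1\}$ which is closed under
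composition with affine maps of $\R^K$. Let $\phi^{y,\epsilon}$ be the set of
points at distance less than $\epsilon$ from $\{\phi=y\}$. For $V,Z\geq1$, we
call $\G$ \emph{$(V,Z)$-tame} if, for every $\epsilon>0$,
\begin{enumerate}
\item[(i)] the family $\{\phi^{y,\epsilon}:\phi\in\G,\ y=\pm1\}$ has VC
dimension at most $V$;
\item[(ii)] $\gamma(\phi^{+1,\epsilon}\cap\phi^{-1,\epsilon})\leq Z\epsilon$
for every $\phi\in\G$.
\end{enumerate}
\end{definition}

The usual architectures are tame (Lemma~\ref{lem:tame}), and $V$ and $Z$ do not
depend on the input dimension $d$. The networks we study are
$\F=\{x\mapsto\phi(b+Wx)\}$, with $\phi\in\G$, $b\in\R^K$ and
$W\in\R^{K\times d}$ unrestricted. For the simulation we add a categorical
input $j\in\{1,\ldots,M\}$ which selects the bias vector:
\begin{equation*}
\F^+=\big\{(j,x)\mapsto\phi(b_j+Wx)\ :\ \phi\in\G,\ b_1,\ldots,b_M\in\R^K,\
W\in\R^{K\times d}\big\}.
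\end{equation*}
We state our results for $\F^+$. Taking $j\equiv1$ in the real data gives the
results for $\F$.

\begin{definition}
Let $r\geq1$. A law of $(j,x,y)$ is \emph{$r$-noisy} if $(j,x)$ is distributed
as $(j,u+z)$, where $|u|\leq r\sqrt d$ and $z\sim N(0,I_d)$ is independent of
$(j,u)$. A sequence is $r$-noisy if the conditional law of each term given the
earlier ones is $r$-noisy. It has \emph{random labels} if, under each of these
conditional laws, $y$ is uniform and independent of $(j,x)$.
\end{definition}

The class $\F^+$ is invariant under rescaling of $x$, so $r$ is simply a
signal-to-noise ratio. The signals $u_i$ are otherwise arbitrary. They may be
discrete, may lie on a manifold, and may be chosen by an adversary who has seen
the past. Any bounded data become noisy if we jitter the inputs at training and
at test time.

For a sequence of length $N=2n$ put
\begin{equation*}
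\Gamma=\sup_{f\in\F^+}\frac1N\sum_{i=1}^N y_if(j_i,x_i).
\end{equation*}
Let $\nu$ be the law under which $j$, $x$ and $y$ are independent, $j$ and $y$
are uniform, and $x\sim N(0,I_d)$. Let $\xi(n)$ be the expectation of $\Gamma$
for independent draws from $\nu$. This is the expected outcome of the
experiment of~\citep{VLL}. Throughout we write
\begin{equation*}
\theta=\frac{Kd}{2n},\qquad \lambda=\frac{\ln(eKZr)}{\theta},\qquad
\Delta=\sqrt{\frac{Kd}{n}}\left(\sqrt{\ln r}+C_0\sqrt{\ln\lambda}\right),
\end{equation*}
where $C_0$ is a sufficiently large absolute constant. We assume that $\G$ is
$(V,Z)$-tame, that $d\geq2$, and that
\begin{equation}
\label{eq:size}
\theta\leq\tfrac12,\qquad M\geq K^3\lambda^6,\qquad d\geq 50\,MV\lambda\ln d .
\end{equation}
In words, the input dimension is polynomially large compared with the rest of
the network and with the number of observations per weight.

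Our first main result is that the simulated data are the worst case, up to
$\Delta$.

\begin{theorem}
\label{thm:main}
For every $r$-noisy sequence of length $2n$ with random labels,
\begin{equation*}
\P\big(\Gamma>\xi(n)+\Delta\big)\leq e^{-d/4}.
\end{equation*}
Consequently the supremum of $\E\Gamma$ over all such sequences lies between
$\xi(n)$ and $\xi(n)+\Delta+e^{-d/4}$.
\end{theorem}

The second is the resulting risk bound. Let $\hat\xi(n)$ be the average outcome
of $m$ runs of the experiment (Algorithm~\ref{alg:gen}).

\begin{theorem}
\label{thm:bound}
For every $r$-noisy sequence of length $n$, with arbitrary labels, and every
$\delta>0$,
\begin{equation*}
\P\left(\sup_{f\in\F^+}\big|R_n(f)-\hat R_n(f)\big|>
\hat\xi(n)+\Delta+\frac3{\sqrt n}+\delta\right)\leq 4e^{-d/4}+e^{-mn\delta^2}.
\end{equation*}
\end{theorem}

With $\delta=\sqrt{d/n}$, which is smaller than $\Delta$, a single run is
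enough. No stationarity or mixing is assumed. The layers above the first enter
$\Delta$ only through $\ln\ln Z$. For ReLU networks of depth $D$ and width $w$,
the VC bound charges at least a constant times $D\ln w$ per weight, whereas
$\Delta$ charges $\ln r+O(\ln(D\ln w)+\ln(1/\theta))$. The rest of the
capacity, whatever it may be, is found by the simulation. The following
examples show that the theorems have the right form. In each, $M$ and $d$ are
taken large enough for~\eqref{eq:size}.

\begin{proposition}
\label{prop:sharp}
\begin{enumerate}
\item[(a)] \emph{The error term is attained.} For linear classifiers and any
$\eta>0$, there are parameters satisfying~\eqref{eq:size} and an $r$-noisy
sequence with random labels for which $\E\Gamma\geq\xi(n)+(1-\eta)\Delta$.
\item[(b)] \emph{It is negligible for deep networks.} Consider ReLU networks
with $D+1$ hidden layers of width $K\geq2$. Fix $K$, $r$ and $\tau>0$, and let
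$n=\lceil\tau KdD\rceil$. As $D\to\infty$, $\Delta\to0$ and $\liminf\xi(n)>0$.
\item[(c)] \emph{The noise is necessary.} Consider intersections of $K$
halfspaces, and let $r=1$ and $n=\lceil Kd\sqrt{\ln K}\rceil$. As
$K\to\infty$, $\xi(n)\to0$ although $n/h^*\to0$. Moreover $\E\Gamma\to1$ for
independent draws from suitable noiseless distributions.
\end{enumerate}
\end{proposition}

Several earlier lines of work are close to ours. Discrepancy and Rademacher
penalties~\citep{BBL,Kol} run the same experiment on the real sample, so they
describe only the distribution at hand. Gaussian universality
theorems~\citep{MS,Gerace,Dandi} show that training errors agree asymptotically
with those for Gaussians or Gaussian mixtures, provided that the relevant
projections of the data obey a central limit theorem. Theorem~\ref{thm:main} is
an inequality and has no such hypothesis. Capacities of particular networks on
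Gaussian inputs have been computed by the replica method; see~\citep{NO} and
its references. Smoothed online learning~\citep{RST,HRS,BRS} handles dependent
data like ours, with bounds in terms of a VC dimension or of covering numbers
that have to be known. Finally,~\citep{BKN,MZ} study which distributions arise
as projections of a Gaussian point cloud, a question that is central to our
proof. We know of no earlier theorem which identifies a nearly worst
distribution for a general family of networks.

Section~\ref{sec:estimation} describes the simulation and checks that networks
are tame. Section~\ref{sec:proof-results} contains the proofs, with notation
collected in Table~\ref{tab:constants}. Section~\ref{sec:discussion} discusses
the limits of the results.

\begin{table}[t]
\centering
\caption{Notation}
\begin{tabular}{|cl|}
\hline\hline
Symbol & Meaning\\
\hline
$d$, $K$ & input dimension and width of the first layer\\
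$M$ & number of bias vectors\\
$V$, $Z$ & constants of Definition~\ref{def:tame}\\
$r$ & signal-to-noise ratio\\
$N$, $\theta$ & $N=2n$ and $\theta=Kd/N$\\
$\lambda$, $\Lambda$ & $\lambda=\ln(eKZr)/\theta$ and $\Lambda=26\lambda$\\
$\nu$, $\xi(n)$ & the simulated law and the mean of $\Gamma$ under it\\
$T_Q$ & the channel $g\mapsto Qg+(I-QQ^\top)^{1/2}\zeta$, with $\zeta\sim\gamma$\\
$J(Q)$ & $-\frac12\ln\det(I-Q^\top Q)$\\
$C$ & an absolute constant which may change from line to line\\
\hline\hline
\end{tabular}
\label{tab:constants}
\end{table}

\section{Estimation}
\label{sec:estimation}

Algorithm~\ref{alg:gen} is the experiment of~\citep{VLL} with two changes. We
specify the distribution of the simulated data, and we run the experiment at
the sample size of interest, so no curve is fitted. The extra bias vectors let
the trainer arrange for the first-layer outputs to follow a Gaussian mixture of
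its own choosing. In this way the training itself searches for the least
favorable distribution. By~\eqref{eq:size}, the extra parameters are far fewer
than the entries of $W$.

\begin{algorithm}[t]
\caption{Generate $\hat\xi(n)$}
\begin{algorithmic}[1]
\STATE Draw $2n$ independent triples $(j_i,x_i,y_i)$ from $\nu$.
\STATE Reverse the last $n$ labels.
\STATE Find $\hat f\in\F^+$ with the fewest errors on the modified sample.
\STATE Restore the labels. Record the error rate of $\hat f$ on the second half
minus its error rate on the first half.
\STATE Let $\hat\xi(n)$ be the average of $m$ independent such records.
\end{algorithmic}
\label{alg:gen}
\end{algorithm}

Each record equals $\Gamma$ for the modified sample, which again has law
$\nu^N$. Changing one triple changes $\Gamma$ by at most $2/N$. Call a variable
$X$ \emph{$v$-subgaussian} if $\E e^{t(X-\E X)}\leq e^{vt^2/2}$ for all real
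$t$. By the bounded differences inequality, $\Gamma$ is $(1/N)$-subgaussian
under $\nu^N$. Hence
\begin{equation}
\label{eq:sim}
\P\big(\hat\xi(n)<\xi(n)-\delta\big)\leq e^{-mn\delta^2}.
\end{equation}

We assume throughout that $\G$ has a Borel parametrization, so that suprema and
selected maximizers may be treated as measurable. For a network, $\G$ is the
same architecture with $K$ inputs in place of $d$, and with the sign taken at
the output.

\begin{lemma}
\label{lem:tame}
Every feedforward architecture whose activations are defined piecewise from
polynomials, $\exp$ and $\ln$, with finitely many pieces, is tame. For ReLU or
threshold networks with $D$ hidden layers of width at most $w$, where $w\geq
K$, one may take $V$ polynomial in $Dw$ and $Z=K^{3/2}(Dw+1)(w+1)^D$.
\end{lemma}

\begin{proof}
The sets $\phi^{y,\epsilon}$ form a definable family in the real exponential
field, which is o-minimal~\citep{Wilkie}. Every such family has finite VC
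dimension~\citep{Lask}. The decision boundaries form a definable family of sets
of dimension less than $K$. The intersection of such a set with a unit cube can
be covered by $O(\epsilon^{1-K})$ balls of radius $\epsilon\leq1$, uniformly
over the family and the cube~\citep[Ch.~5]{YC}. Every point of
$\phi^{+1,\epsilon}\cap\phi^{-1,\epsilon}$ is within $\epsilon$ of the
boundary, so summing over cubes with Gaussian weights gives~(ii).

For ReLU or threshold networks, membership in $\phi^{y,\epsilon}$ is given by
an existential formula over the reals of degree two and polynomial size. Such
families have polynomial VC dimension~\citep{GJ}. For~(ii), note that near
almost every point $v$, each of the at most $Dw+1$ preactivations $a$ is
affine. If $|a(v)|\geq\epsilon|\nabla a(v)|$ for all of them, then induction on
the layers shows that they are affine and of constant sign on the open ball of
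radius $\epsilon$ about $v$. Otherwise $|a(v)|<\epsilon\sqrt K|\partial_ka(v)|$
for some $a$ and $k$. On a line parallel to the $k$th axis, $a$ has at most
$(w+1)^D$ affine pieces. On each piece this inequality holds on a set of
Gaussian measure at most $\epsilon\sqrt K$. Now sum over $a$ and $k$.
\end{proof}

\section{Proof of results}
\label{sec:proof-results}

We describe a fitted network by the joint law of the label and the first-layer
output at a random training point. This law is constrained at every scale,
because the first layer carries only so much information at a given precision.
We first show that noisy data obey these constraints. We then show that the
simulation nearly attains the value of every law that obeys them.

The first half combines random perturbation of weights with a mutual
information bound, in the tradition of~\citep{XR,AAV,Liu}. The second half is a
soft-covering argument~\citep{Wyner,Cuff} followed by a transportation
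inequality~\citep{BG}. Imposing the constraints for every precision matrix at
once is analogous to the subset constraints of~\citep{BK}.

We use the Donsker--Varadhan inequality
\begin{equation}
\label{eq:dv}
\E_PX\leq\KL(P\|P_*)+\ln\E_{P_*}e^X
\end{equation}
and two standard consequences. For an event $\mathcal B$, and for $X$ which is
$v$-subgaussian under $P_*$,
\begin{align}
P(\mathcal B)&\leq\frac{\KL(P\|P_*)+\ln2}{\ln(1/P_*(\mathcal B))},
\label{eq:event}\\
\E_PX&\leq\E_{P_*}X+\sqrt{2v\,\KL(P\|P_*)}.\label{eq:subg}
\end{align}
Our assumptions give $\lambda\geq1/\theta\geq2$, $KZr\leq e^\lambda$,
$d\geq6400$ and $M\leq d\leq N\leq d^2$. The letters $\zeta,\zeta'$ denote
fresh independent draws from $\gamma$. For a $K\times K$ matrix $Q$ of operator
norm less than one, $T_Q$ and $J(Q)$ are as in Table~\ref{tab:constants}. The
channel $T_Q$ preserves $\gamma$.

\begin{definition}
Let $P$ be a law of $(\omega,y,g)$, where $\omega$ lies in a Euclidean space,
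$y=\pm1$ and $g\in\R^K$. Put $P^0=P_\omega\otimes\Unif\otimes\gamma$ and
$\D(P)=\KL(P\|P^0)$. Let $PT_Q$ be the law obtained by passing $g$ through
$T_Q$. For $s\geq0$, we call $P$ \emph{$s$-feasible} if
\begin{equation}
\label{eq:feas}
\D(PT_A)\leq\frac dN J(A)+s\qquad\text{for all symmetric $A$ with }0\prec A\prec I.
\end{equation}
We call $P$ \emph{bounded} if $dP/dP^0$ takes values in
$[e^{-\Lambda},e^{\Lambda}]$. A \emph{profile} is such a law together with
$\phi\in\G$, a $K\times K$ matrix $B$ and a measurable map $\omega\mapsto
b(\omega)\in\R^K$. Its \emph{value} is $\E_P[y\,\phi(b(\omega)+Bg)]$.
\end{definition}

Take an $r$-noisy sequence with random labels. By drawing each $u_i$ from its
conditional law given $(j_i,x_i)$ and the earlier terms, we realize it as a
sequence $S=(j_i,u_i,z_i,y_i)_{i\leq N}$ with $x_i=u_i+z_i$. Here $(z_i,y_i)$
has law $N(0,I_d)\otimes\Unif$ and is independent of $(j_i,u_i)$ and of all
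earlier terms.

\begin{lemma}
\label{lem:select}
Let $E$ be an event determined by $S$, with $\P(E)\geq e^{-2Kd}$, on which
$\max_i|z_i|\leq2\sqrt d$. Let $W=W(S)$ be a $K\times d$ matrix with
orthonormal rows. Draw $S$ conditionally on $E$, let $(j,u,z,y)$ be a uniformly
chosen term of $S$, and put
\begin{equation}
\label{eq:split}
c=\sqrt2\,Wu+\frac{Wz+\zeta}{\sqrt2},\qquad g=\frac{Wz-\zeta}{\sqrt2},\qquad
\omega=(j,c).
\end{equation}
Then $c+g=\sqrt2\,W(u+z)$, and the law $P$ of $(\omega,y,g)$ is
$\theta(\ln r+4)$-feasible.
\end{lemma}

\begin{proof}
Fix $A$ and put $\Sigma=A^{-2}-I$, so that $I+\Sigma^{-1}=(I-A^2)^{-1}$. The
channel $T_A$ sends $g$ to $A(g+\Sigma^{1/2}\zeta')$. Let $P^\Sigma$ be the law
of $(\omega,y,g+\Sigma^{1/2}\zeta')$. Then for every law $\pi$,
\begin{equation}
\label{eq:anypi}
\D(PT_A)\leq\KL\big(P^\Sigma\,\big\|\,\pi\otimes\Unif\otimes N(0,I+\Sigma)\big).
\end{equation}

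Let $\varrho=5r\sqrt d$, and let $U_1,U_2$ be fresh $K\times d$ matrices with
independent standard Gaussian entries. Define $\widetilde W=(W_1,W_2)$ by
\begin{equation*}
W_1=W+\frac{U_1}{\sqrt2\varrho},\qquad W_2=W+\frac{\Sigma^{1/2}U_2}{\varrho}.
\end{equation*}
Thus $\widetilde W$ observes each column of $W$ through a Gaussian channel with
precision matrix $\varrho^2(2I+\Sigma^{-1})$. The second moment matrices of
these $d$ columns average to $I/d$. The Gaussian capacity bound and concavity
of $\ln\det$ give
\begin{equation*}
\mathrm I(S;\widetilde W)\leq\frac d2\ln\det\big(I+25r^2(2I+\Sigma^{-1})\big)
\leq\frac d2\ln\det\big(51r^2(I+\Sigma^{-1})\big)\leq dJ(A)+Kd(\ln r+2).
\end{equation*}

Compare the joint law of $(S,\widetilde W)$ with the product of the
\emph{unconditioned} law of $S$ and the law of $\widetilde W$. The divergence
is $\mathrm I(S;\widetilde W)+\ln(1/\P(E))$. Expand it by the chain rule in the
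order $\widetilde W,(j_1,u_1),(z_1,y_1),(j_2,u_2),\ldots$, discard the terms
belonging to the $(j_i,u_i)$, and use convexity. We obtain
\begin{equation}
\label{eq:onept}
N\,\KL(\Pi\|\Pi_0)\leq dJ(A)+Kd(\ln r+4).
\end{equation}
Here $\Pi$ is the law of $(\widetilde W,j,u,z,y)$, and $\Pi_0$ is obtained from
it by replacing $(z,y)$ with a fresh draw from $N(0,I_d)\otimes\Unif$.

Apply the following channel to both laws. If $|z|>2\sqrt d$, output a failure
symbol. Otherwise the vectors $a_1=\sqrt2u+z/\sqrt2$ and $a_2=\sqrt2(u+z)$ have
length at most $\varrho$. In that case form
\begin{equation*}
v_1=W_1a_1+\sqrt{1-|a_1|^2/\varrho^2}\;\zeta/\sqrt2,\qquad
v_2=W_2a_2+\sqrt{1-|a_2|^2/\varrho^2}\;\Sigma^{1/2}\zeta',
\end{equation*}
and output $((j,v_1),y,v_2-v_1)$.

Under both $\Pi$ and $\Pi_0$, the matrices $U_1,U_2$ are independent of
$(W,j,u,z,y)$. Given the latter, and barring failure, $v_1-Wa_1$ and
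$v_2-Wa_2$ are therefore independent, with laws $N(0,I/2)$ and $N(0,\Sigma)$.
So the output is distributed as $(\omega,y,g+\Sigma^{1/2}\zeta')$, with
$\omega$ and $g$ given by~\eqref{eq:split}.

Under $\Pi$ there is no failure, and the output has law $P^\Sigma$. Under
$\Pi_0$, the vectors $(Wz\pm\zeta)/\sqrt2$ are independent standard Gaussians
given $(W,j,u)$. Hence, away from the failure symbol, the output law is
dominated by $\pi\otimes\Unif\otimes N(0,I+\Sigma)$ for some law $\pi$. By data
processing, the right side of~\eqref{eq:anypi} is at most $\KL(\Pi\|\Pi_0)$,
and~\eqref{eq:onept} finishes the proof.
\end{proof}

The upper layers also depend on the data. Tameness lets us freeze them.

\begin{theorem}
\label{thm:upper}
Suppose that $\P(\Gamma>\rho)>e^{-d/4}$ for some $r$-noisy sequence with random
labels. Then there is a bounded, $\theta(\ln r+\ln\lambda+5)$-feasible profile
of value at least $\rho-14\theta$.
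\end{theorem}

\begin{proof}
\emph{Freezing the upper layers.} Since $\P(|z_i|>2\sqrt d)\leq e^{-d/2}$, the
event that $\Gamma>\rho$ and $\max_i|z_i|\leq2\sqrt d$ has probability at least
$e^{-d/4}-d^2e^{-d/2}\geq e^{-Kd}$. On this event select a network whose
correlation with the labels exceeds $\rho$. Write it as
\begin{equation*}
f(j,x)=\phi_j(\sqrt2\,Wx),\qquad \phi_j(v)=\phi(b_j+Bv),
\end{equation*}
where $W$ has orthonormal rows. Each $\phi_j$ belongs to $\G$, and every
$\sqrt2\,Wx_i$ lies in the ball of radius $\varrho=5r\sqrt d$.

Put $\epsilon=e^{-20\lambda}$ and let $\mathcal N$ be a maximal
$\epsilon$-separated subset of that ball. Then
\begin{equation*}
\ln(|\mathcal N|+1)\leq K\ln(3\varrho/\epsilon)\leq25K\lambda\ln d .
\end{equation*}
By Sauer's lemma and~\eqref{eq:size}, the list of the $2M$ sets
$\phi_j^{y,\epsilon}\cap\mathcal N$ takes at most $(|\mathcal N|+1)^{2MV}\leq
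e^{Kd}$ values. It is therefore constant on a subevent $E$ of probability at
least $e^{-2Kd}$.

From now on let $\phi,B,b_j,\phi_j$ be those of one fixed outcome in $E$, while
$W$ still depends on $S$. Suppose that on some outcome in $E$ the selected
network classifies point $i$ correctly. The point of $\mathcal N$ nearest to
$\sqrt2\,Wx_i$ then belongs to the listed set for $(j_i,y_i)$, so
$\sqrt2\,Wx_i\in\phi_{j_i}^{y_i,2\epsilon}$. Lemma~\ref{lem:select} thus gives
a $\theta(\ln r+4)$-feasible law $P$ with
\begin{equation*}
P\big(c+g\in\phi_j^{y,2\epsilon}\big)\geq(1+\rho)/2 .
\end{equation*}
We take $b(\omega)=b_j+Bc$, so that $\phi(b(\omega)+Bg)=\phi_j(c+g)$.

\emph{Smoothing.} Let $a=\sqrt{1-\epsilon^2}$, $g'=ag+\epsilon\zeta$ and
$P'=PT_{aI}$. Since $T_{aI}$ commutes with $T_A$, data processing shows that
$P'$ is also $\theta(\ln r+4)$-feasible. Moreover~\eqref{eq:feas} gives
\begin{equation*}
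\D(P')\leq\theta(20\lambda+\ln r+4)\leq23\theta\lambda .
\end{equation*}
Let $\mathcal B$ be the event that $|g'|>1/\epsilon$ or
$c+g'\in\phi_j^{+1,\sqrt\epsilon}\cap\phi_j^{-1,\sqrt\epsilon}$. Its
probability under $P^0$ is at most $K\epsilon^2+Z\sqrt\epsilon\leq
e^{-5\lambda}$. So $P'(\mathcal B)\leq5\theta$ by~\eqref{eq:event}. Also,
$|\zeta|>\epsilon^{-1/4}$ has probability at most $K\sqrt\epsilon\leq\theta$.
Outside these two events,
\begin{equation*}
|g-g'|\leq\epsilon^2|g'|+2\epsilon|\zeta|\leq\sqrt\epsilon-2\epsilon,
\end{equation*}
and then $c+g\in\phi_j^{y,2\epsilon}$ forces $\phi_j(c+g')=y$. Hence $P'$ has
value at least $\rho-12\theta$.

\emph{Truncation.} By Markov's inequality and~\eqref{eq:event}, the set where
$dP'/dP^0>e^{24\lambda}$ has $P'$-probability at most $\theta$. So we can write
$P'=(1-\theta)P_1+\theta P_2$ for probability measures $P_1,P_2$ with
$(1-\theta)P_1\leq e^{24\lambda}P^0$. Put $P''=(1-\theta)P_1+\theta P^0$. Its
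value is at least $\rho-14\theta$.

The density $dP''/dP^0$ lies in $[\theta,e^{24\lambda}+1]$, and the density of
the marginal $P''_\omega$ with respect to $P_\omega$ lies in $[\theta,2]$.
Since $2/\theta\leq e^{2\lambda}$, it follows that $P''$ is bounded. Finally,
\begin{equation*}
\D(P''T_A)\leq\KL(P''T_A\|P^0)\leq(1-\theta)\KL(P_1T_A\|P^0)
\leq\D(P'T_A)+\theta\ln(e/\theta).
\end{equation*}
The last step holds because mixing lowers the average divergence by at most the
entropy of the mixing weights. As $1/\theta\leq\lambda$, the law $P''$ has the
stated feasibility.
\end{proof}

We turn to the converse for the simulation. For a bounded $P$ write
$L=dP/dP^0$, and put
\begin{equation*}
F_Q(\omega,y,g)=\ln\E_\zeta L\big(\omega,y,Qg+(I-QQ^\top)^{1/2}\zeta\big).
\end{equation*}
Then $|F_Q|\leq\Lambda$ and $\E_{P^0}e^{F_Q}=1$. The next lemma converts the
constraints~\eqref{eq:feas} into a bound on $\E_PF_Q$. The loss must not
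contain a term $\theta\ln K$, since $\ln K$ is the whole capacity per weight of
a shallow threshold network.

\begin{lemma}
\label{lem:overlap}
If $P$ is bounded and $s$-feasible, then for every $Q$ of norm less than one,
\begin{equation*}
\E_PF_Q\leq\frac dNJ(Q)+s+C\theta\ln\lambda .
\end{equation*}
\end{lemma}

\begin{proof}
Write $Q=OH$ with $O$ orthogonal and $H\succeq0$. Work in coordinates in which
$H$ is diagonal, with entries $\sigma_k$, and suppress $(\omega,y)$. Then
$e^{F_Q(g)}=\E_\zeta L(O(Hg+(I-H^2)^{1/2}\zeta))$. Differentiating the Gaussian
kernel gives
\begin{equation*}
\partial_kF_Q(g)=\frac{\sigma_k}{\sqrt{1-\sigma_k^2}}\;\widetilde\E\,\zeta_k ,
\end{equation*}
where $\widetilde\E$ refers to the law of $\zeta$ reweighted by this value of
$L$. That law has density at most $e^{2\Lambda}$ with respect to $\gamma$. So
$|\widetilde\E\zeta|^2\leq4\Lambda$ by~\eqref{eq:subg}. With
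$\alpha_k=(\theta/\Lambda)\sqrt{1-\sigma_k^2}$ we conclude that
\begin{equation}
\label{eq:grad}
\sum_k\alpha_k^2(\partial_kF_Q)^2\leq4\theta^2/\Lambda .
\end{equation}

We now use the rotation argument of Maurey and Pisier~\citep{Pisier}, with a
different speed in each coordinate. Put
$g_k(t)=g_k\cos(\alpha_kt)+\zeta'_k\sin(\alpha_kt)$ and
\begin{equation*}
X=F_Q(g(0))-F_Q(g(1))=-\int_0^1\langle\nabla F_Q(g(t)),\dot g(t)\rangle\,dt .
\end{equation*}
Under $P^0\otimes\gamma$, the velocity $\dot g(t)$ is independent of
$(\omega,y,g(t))$ and has independent $N(0,\alpha_k^2)$ coordinates. Jensen's
inequality in $t$ and~\eqref{eq:grad} show that $X$ is centered and
$(4\theta^2/\Lambda)$-subgaussian under this law. Since $\D(P)\leq\Lambda$,
inequality~\eqref{eq:subg} gives $\E_{P\otimes\gamma}X\leq3\theta$.

Let $A$ be diagonal with entries $\cos\alpha_k$. Under $P\otimes\gamma$ the
triple $(\omega,y,g(1))$ has law $PT_A$. By~\eqref{eq:dv} and~\eqref{eq:feas},
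\begin{equation*}
\E_PF_Q\leq3\theta+\E_{PT_A}F_Q\leq3\theta+\D(PT_A)\leq3\theta+\frac dNJ(A)+s .
\end{equation*}
Finally $\sin\alpha_k\geq\alpha_k/2$, so $J(A)\leq J(Q)+K\ln(2\Lambda/\theta)$,
and $2\Lambda/\theta\leq52\lambda^2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Every bounded $s$-feasible profile has value at most
$\xi(n)+\sqrt{2s+C\theta\ln\lambda}$.
\end{theorem}

\begin{proof}
\emph{Planting the profile.} Draw $\omega_1,\ldots,\omega_M$ independently from
$P_\omega$. Draw $W$ uniformly among $K\times d$ matrices with orthonormal
rows. Given these, draw $N$ independent triples $(j_i,x_i,y_i)$ with density
$L(\omega_j,y,Wx)$ with respect to $\nu$. Let $\E$ refer to this construction.

Each $t_i=(\omega_{j_i},y_i,Wx_i)$ has law $P$, and the network
$\phi(b(\omega_j)+BWx)$ belongs to $\F^+$. So $\E\Gamma$ is at least the value
of the profile. Given only the $\omega_j$, the sample has density
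\begin{equation*}
\mathcal L=\E_{W'}\prod_{i=1}^NL(\omega_{j_i},y_i,W'x_i)
\end{equation*}
with respect to $\nu^N$, where $W'$ is an independent copy of $W$.
By~\eqref{eq:subg} and Jensen's inequality,
$\E\Gamma\leq\xi(n)+\sqrt{2\,\E\ln\mathcal L/N}$. It remains to prove that
\begin{equation}
\label{eq:goal}
\E\ln\mathcal L\leq N(s+C\theta\ln\lambda).
\end{equation}

\emph{Sorting by overlap.} The matrix $Q=W'W^\top$ is distributed as a $K\times
K$ corner of a uniform orthogonal $d\times d$ matrix. Since $d\geq2K$, it has
density $c_{d,K}e^{-d_0J(Q)}$ on $\{\|Q\|<1\}$, where
$d_0=d-2K-1$~\citep[Ch.~7]{Eaton}. Integrating over the matrices with entries
in $[-1/d,1/d]$ shows that $c_{d,K}\leq d^{K^2}$. Hence $\E
e^{d_0J(Q)}\leq(2d)^{K^2}$.

The planting does not affect the component of $x_i$ orthogonal to the rows of
$W$. So, given $W$, $W'$, the $\omega_j$ and the $t_i$, the vectors $W'x_i$ are
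independent with laws $N(QWx_i,I-QQ^\top)$. The conditional mean of
$L(\omega_{j_i},y_i,W'x_i)$ is therefore $e^{F_Q(t_i)}$. Put
\begin{equation*}
Y=\sup_{\|Q\|<1}\Big[\sum_{i=1}^NF_Q(t_i)-d_0J(Q)\Big].
\end{equation*}
Then
\begin{equation*}
\mathcal L\leq e^Y\,\E_{W'}\Big[e^{d_0J(Q)}\prod_{i=1}^N
L(\omega_{j_i},y_i,W'x_i)\,e^{-F_Q(t_i)}\Big].
\end{equation*}
The second factor has expectation $\E e^{d_0J(Q)}$. By Jensen's inequality,
\begin{equation}
\label{eq:Y}
\E\ln\mathcal L\leq\E Y+K^2\ln(2d)\leq\E Y+N\theta .
\end{equation}

\emph{Bounding the supremum.} Let $J_0=N\Lambda/d_0\leq52K\lambda^2$ and
$\mathcal Q=\{Q:\|Q\|<1,\ J(Q)\leq J_0\}$. Outside $\mathcal Q$ the bracket in
$Y$ is negative. On $\mathcal Q$ we use Lemma~\ref{lem:overlap} and
$(d-d_0)J_0\leq Kd=N\theta$. This gives
\begin{equation}
\label{eq:Y2}
Y\leq N\sup_{Q\in\mathcal Q}|G_Q|+N(s+C\theta\ln\lambda),\qquad
G_Q=\frac1N\sum_{i=1}^NF_Q(t_i)-\E_PF_Q .
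\end{equation}
Apply Hoeffding's lemma first to the sample given $W$ and the $\omega_j$, and
then to the $\omega_j$. It shows that each $G_Q$ is centered and
$\Lambda^2(1/N+1/M)$-subgaussian.

On $\mathcal Q$ we have $I-QQ^\top\succeq e^{-2J_0}I$. For $Q,Q'\in\mathcal Q$,
the total variation distance between the outputs of $T_Q$ and $T_{Q'}$ at $g$
is thus at most $Ce^{2J_0}(1+|g|)\|Q-Q'\|_{\mathrm{HS}}$. Hence
\begin{equation*}
|F_Q-F_{Q'}|\leq Ce^{2\Lambda+2J_0}(1+|g|)\,\|Q-Q'\|_{\mathrm{HS}} .
\end{equation*}
Also $\E_P|g|\leq e^\Lambda\sqrt K$. So replacing $\mathcal Q$ by a net of mesh
$e^{-CK\lambda^2}$ changes $\E\sup|G_Q|$ by at most $\theta$. There is such a
net with at most $e^{CK^3\lambda^2}$ points. The maximal inequality for
subgaussian variables gives
\begin{equation*}
\E\sup_{Q\in\mathcal Q}|G_Q|\leq\theta+C\sqrt{K^3\lambda^4/M}\leq C\theta ,
\end{equation*}
using $M\geq K^3\lambda^6$. With~\eqref{eq:Y} and~\eqref{eq:Y2} this
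proves~\eqref{eq:goal}.
\end{proof}

The main results now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\P(\Gamma>\rho)>e^{-d/4}$, then Theorems~\ref{thm:upper}
and~\ref{thm:lower} give
\begin{equation*}
\rho\leq\xi(n)+14\theta+\sqrt{2\theta\ln r+C\theta\ln\lambda}.
\end{equation*}
Since $2\theta=Kd/n$, the right side is less than $\xi(n)+\Delta$ when $C_0$ is
large enough. This proves the tail bound. The second assertion follows because
$\Gamma\leq1$, $\xi(n)\geq0$, and $\nu$ is itself $r$-noisy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
We use a sequential form of the ghost sample argument. Before the $i$th real
observation, insert $G_i$ independent draws from $\mu_i$ with their labels
reversed. Here the $G_i$ are independent of each other and of the data, with
$\P(G_i=k)=2^{-k-1}$ for $k\geq0$. After the last real observation, continue
with draws from $\nu$.

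The same sequence can be generated one term at a time. Draw from the current
$\mu_i$ and toss a fair coin. On heads, accept the draw as the $i$th real
observation; on tails, reverse its label. Mixtures of $r$-noisy laws are
$r$-noisy, so the new sequence is $r$-noisy with random labels.

Condition on the real data and fix $f$, which may depend on them. Let
$T=n+\sum_iG_i$, which has mean $2n$ and variance $2n$. The sum of $yf(j,x)$
over the first $T$ terms of the new sequence has mean $2n(R_n(f)-\hat R_n(f))$
and variance at most $2n$. By Chebyshev's inequality, with probability at least
$1/2$ both quantities are within $3\sqrt n$ of their means. In that case the
first $2n$ terms satisfy $\Gamma\geq R_n(f)-\hat R_n(f)-3/\sqrt n$.
Theorem~\ref{thm:main} therefore gives
\begin{equation*}
\P\Big(\sup_f\big(R_n(f)-\hat R_n(f)\big)>\xi(n)+\Delta+3/\sqrt n\Big)\leq2e^{-d/4}.
\end{equation*}
Reversing all the real labels handles the other sign. Combine the two bounds
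with~\eqref{eq:sim}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\kappa(\rho)=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)$. This
function is even and convex, and $\kappa(\rho)\sim\rho^2/2$ as $\rho\to0$.

(a) We use Horstein's feedback scheme~\citep{Horstein}. Here $K=Z=1$ and $V=2$.
Fix $\rho,\beta\in(0,1)$, and let $r\to\infty$ with $N/d\sim(1-\beta)\ln
r/\kappa(\rho)$. Then $\xi(n)\to0$ by the VC inequality, since $\F^+$ has VC
dimension at most $d+M$. Also $\Delta\to\sqrt{2\kappa(\rho)/(1-\beta)}$.

Let $\vartheta_1,\ldots,\vartheta_{d-1}$ be independent and uniform on $[0,1]$,
and let $f(x)$ be the sign of $\langle\sum_{k<d}\vartheta_ke_k-e_d,x\rangle$.
Give each $k<d$ a block of $\lfloor N/(d-1)\rfloor$ consecutive steps, and fill
the remaining $o(N)$ steps from $\nu$. At a step of block $k$, let $q$ be the
posterior median of $\vartheta_k$ given the earlier labels. Take
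$u=r\sqrt{d/2}\,(e_k+qe_d)$, and let the label equal $\sgn(\vartheta_k-q)$ with
probability $(1+\rho)/2$, independently of the noise. Because $q$ is the
median, this is an $r$-noisy sequence with random labels.

The logarithm of the posterior density at $\vartheta_k$ is a random walk with
bounded steps of mean $\kappa(\rho)$. So, uniformly over the steps of the
block, this density is at most $r^{1-\beta/2}$ with probability $1-o(1)$. The
probability that this happens and $|\vartheta_k-q|\leq r^{-1+\beta/4}$ is at
most $2r^{-\beta/4}$. When $|\vartheta_k-q|$ is larger, the signal in the
argument of $f$ is at least $r^{\beta/4}\sqrt{d/2}$, while the noise has
variance at most $d$. Thus $f(x)=\sgn(\vartheta_k-q)$ with probability
$1-o(1)$, and $\E\Gamma\geq\rho-o(1)$. Take $\rho$ and $\beta$ small.

(b) Here $\theta\sim1/(2\tau D)$, and $\lambda=O(D^2)$ by Lemma~\ref{lem:tame}.
So $\Delta\to0$. Let $\omega=k$ be uniform on $\{1,\ldots,K\}$. Take $B=I/D$,
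and let $b(k)$ have $k$th coordinate $1/2$ and all other coordinates $-1/2$.
When $|g|\leq D/2$, the first-layer outputs sum to $1/2+g_k/D\in[0,1]$. Let
each of the next $D$ layers apply the sawtooth map of $[0,1]$ with $K$ monotone
pieces, as in~\citep{Telgarsky}, and threshold the result at $1/2$. The output
is then $\psi(g_k)$, where $\psi$ is a square wave with mean zero and period
$2DK^{-D}$.

Fix $\rho\in(0,1)$ with $\kappa(\rho)<\ln K/(2\tau)$, and define $P$ by
$L=1+\rho y\psi(g_k)$. For large $D$ this profile is bounded, and its value is
$\rho-o(1)$. Given $A$, let $m_k$ be the supremum norm of the function
$g\mapsto\psi(g_k)$ after smoothing by $T_A$. Reversibility of $T_A$ and
convexity of $\kappa$ give $\D(PT_A)\leq\kappa(\rho)K^{-1}\sum_km_k$. If
$(I-A^2)_{kk}\geq D^4K^{-2D}$, integration by parts gives $m_k\leq C/D$. By
Hadamard's inequality, the number of other indices is at most
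$J(A)/\ln(K^D/D^2)$. For large $D$ we have
$\kappa(\rho)\leq\theta\ln(K^D/D^2)$, so $P$ is $(C/D)$-feasible.
Theorem~\ref{thm:lower} gives $\liminf\xi(n)\geq\rho$.

(c) This class is semialgebraic, hence tame, and we may take $Z=K$. Then
$\lambda=O(\ln^{3/2}K)$ and $\theta\ln\lambda\to0$. Under $\nu^N$ we have
$\P(\Gamma>\xi(n)-\theta)\geq\theta/2>e^{-d/4}$. Theorem~\ref{thm:upper}
gives a bounded, $C\theta\ln\lambda$-feasible profile of value at least
$\xi(n)-15\theta$. For each $\omega$, its classifier is either constant or is
determined by the sign of $p(g)=\max_k(\langle a_k,g\rangle-\beta_k)$, with at
most $K$ unit vectors $a_k$.

Let $g'=\sqrt{1-\lambda^{-4}}\,g+\lambda^{-2}\zeta$. Under $P^0$, each $\langle
a_k,g-g'\rangle$ is Gaussian with variance at most $2\lambda^{-4}$. As $L\leq
e^\Lambda$, we have $|p(g)-p(g')|\leq C\lambda^{-3/2}$ with $P$-probability at
least $1-\theta$. In that case a correct classification at $g$ implies that the
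classification at $g'$ is correct or that $|p(g')|\leq C\lambda^{-3/2}$.
Nazarov's inequality~\citep{Nazarov,CCK} states that $\gamma(|p|\leq
t)\leq2t(\sqrt{2\ln K}+2)$. So the union of these two events has probability at
most $1/2+C\theta$ under $P^0$. By~\eqref{eq:feas} and Pinsker's inequality,
the law of $(\omega,y,g')$ under $P$ is within $C\sqrt{\theta\ln\lambda}$ of
$P^0$ in total variation. Hence $\xi(n)\leq C\sqrt{\theta\ln\lambda}\to0$.

On the other hand, intersections of $K$ halfspaces in $\R^d$, $d\geq4$, have VC
dimension $h^*=\Omega(dK\ln K)$~\citep{CMK}. So $n/h^*\to0$. Draw the inputs
uniformly from a shattered set of size $h^*$. The expected fraction of repeated
points tends to zero, and therefore $\E\Gamma\to1$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The aim of~\citep{VLL,MSS} was to certify an intractable model by experiment,
before seeing the real data. Our results show that this is possible for a broad
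family of networks, although not by way of the VC dimension. The simulation
measures the largest amount of overfitting that survives a little noise in the
inputs. For deep ReLU networks it finds that amount to within a factor $1+o(1)$
in the regime of Proposition~\ref{prop:sharp}(b). For intersections of
halfspaces it certifies uniform convergence at sample sizes far below the VC
dimension. The term $\hat\xi(n)$ in Theorem~\ref{thm:bound} cannot be reduced
by more than half, because under $\nu$ itself the triangle inequality gives
$\E\sup_f|R_n(f)-\hat R_n(f)|\geq\xi(n)/2$.

The authors of~\citep{MSS} also asked whether simulation could bound prediction
risk for dependent data. Theorem~\ref{thm:bound} does so for the average
conditional risk. It covers, for instance, every autoregression
$x_i=u_i(x_1,y_1,\ldots,x_{i-1},y_{i-1})+z_i$ with bounded drift and Gaussian
innovations, and the simulation uses only independent draws. Relating this risk
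to the risk in the distant future still requires some form of stationarity.

The results have three main limitations. First, like the original proposal, they
assume that the trainer finds a global minimizer; a heuristic trainer may
report too small a value. Second, the first layer must be fully connected,
and~\eqref{eq:size} asks for a large input dimension. We have not optimized the
exponents, but the proof relies on the upper layers having far fewer effective
parameters than the first. Third, the noise must contain a Gaussian component,
which we use in the exact splitting~\eqref{eq:split}. It would be valuable to
treat convolutional layers, networks whose layers are of comparable size, and
unbounded losses. We also do not know whether the extra bias vectors can be
omitted for the standard architectures.

\end{document}
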